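\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pone}{\mathcal P_1(\mathbb R^d)}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{The critical regularization for the Best Response flow\\ in non-convex entropic mean-field optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

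\begin{document}
\maketitle

\begin{abstract}
We determine how much entropic regularization is needed for the Best Response flow to minimize a non-convex functional on the space of probability measures. For functionals whose flat derivative is bounded by $C$ and $L$-Lipschitz, Lascu and Majka proved exponential convergence when the regularization parameter exceeds $2C+e(e+1)L\int|x|\,\dd\xi$, where $\xi$ is the reference measure. Under the same hypotheses, we find the true threshold up to a universal factor, for every $\xi$, $C$, $L$ and dimension. It is an explicit expression in the concentration function of $\xi$. Above it, the Best Response operator contracts a distance that interpolates between total variation and the $L^1$-Wasserstein distance. Below it, the flow can be attracted to a point that is not a global minimizer. For the standard Gaussian measure, the earlier coefficient of $L$ grows like $\sqrt d$. We show that the optimal coefficient is the same in all dimensions and identify it as an eigenvalue lying between $0.564$ and $0.603$. We also obtain matching bounds for non-convex-non-concave min-max problems with arbitrary learning rates.
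\end{abstract}

\section{Introduction}

Let $F$ be a possibly non-convex functional on the space $\Pone$ of probability measures with finite first moment, equipped with the $L^1$-Wasserstein distance $\W_1$. Given a reference measure $\xi$ and a parameter $\sigma>0$, we are interested in the problem
\begin{equation}\label{eq:min}
\min_{\nu\in\Pone}F^\sigma(\nu),\qquad F^\sigma(\nu):=F(\nu)+\sigma\KL(\nu|\xi).
\end{equation}
Convex instances of \eqref{eq:min} describe the training of wide two-layer neural networks. Non-convex ones appear in policy optimization with mean-field softmax policies \cite{leahy,LM}. The method we study is the Best Response flow, or entropic fictitious play, with learning rate $\alpha>0$:
\begin{equation}\label{eq:flow}
\dd\nu_t=\alpha\left(\Psi_\sigma[\nu_t]-\nu_t\right)\dd t,\qquad \nu_0\in\Pone .
\end{equation}

\begin{definition}[Best Response operator]
For $\nu\in\Pone$, the probability measure $\Psi_\sigma[\nu]$ is given by
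\[
\Psi_\sigma[\nu](\dd x)\propto\exp\Big(-\frac1\sigma\frac{\delta F}{\delta\nu}(\nu,x)\Big)\xi(\dd x).
\]
\end{definition}

For convex $F$, Chen, Ren and Wang \cite{CRW} proved that \eqref{eq:flow} solves \eqref{eq:min} for every $\sigma>0$; see \cite{nitanda} for discrete time. Lascu and Majka \cite[Theorems 2.3 and 2.6]{LM} traded convexity for strong regularization. They showed that if $\frac{\delta F}{\delta\nu}$ is bounded by $C$ and $L$-Lipschitz, and
\begin{equation}\label{eq:LM}
\sigma>2C+e(e+1)LM_\xi,\qquad M_\xi:=\int_{\R^d}|x|\,\xi(\dd x),
\end{equation}
then $\Psi_\sigma$ is a $\W_1$-contraction and the flow converges exponentially to the unique minimizer.

Condition \eqref{eq:LM} is only sufficient. For the standard Gaussian measure it requires $\sigma$ of order at least $L\sqrt d$, and no choice of $\xi$ brings it below $2C$. Since regularization biases the minimizer towards $\xi$, one would like to know how much of it is really necessary. We answer this question up to a universal factor.

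\subsection{Non-convex-non-concave min-max problems}

The same question arises for the zero-sum game
\begin{equation}\label{eq:game}
\min_{\nu\in\Pone}\max_{\mu\in\Pone}\ F(\nu,\mu)+\sigma_\nu\KL(\nu|\xi)-\sigma_\mu\KL(\mu|\rho).
\end{equation}
A pair $(\nu^*,\mu^*)$ is a mixed Nash equilibrium (MNE) if $\nu^*$ minimizes $F(\cdot,\mu^*)+\sigma_\nu\KL(\cdot|\xi)$ and $\mu^*$ minimizes $-F(\nu^*,\cdot)+\sigma_\mu\KL(\cdot|\rho)$. The flow becomes
\begin{equation}\label{eq:gameflow}
\dd\nu_t=\alpha_\nu\left(\Psi_{\sigma_\nu}[\nu_t,\mu_t]-\nu_t\right)\dd t,\qquad
\dd\mu_t=\alpha_\mu\left(\Phi_{\sigma_\mu}[\nu_t,\mu_t]-\mu_t\right)\dd t,
\end{equation}
where $\Psi_{\sigma_\nu}\propto\exp(-\frac1{\sigma_\nu}\frac{\delta F}{\delta\nu})\,\xi$ and $\Phi_{\sigma_\mu}\propto\exp(\frac1{\sigma_\mu}\frac{\delta F}{\delta\mu})\,\rho$. It was analysed for convex-concave $F$ in \cite{LMS}. Without convexity, \cite[Section 3]{LM} proves convergence under analogues of \eqref{eq:LM} in which the regularization of the faster player grows linearly with the ratio of the learning rates.

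\subsection{Our contribution}

\begin{itemize}
\item We define an explicit number $\Sigma=\Sigma(\xi,C,L)$ in \eqref{eq:Sigma}. Theorem \ref{thm:main} shows that for $\sigma>29\Sigma$ the flow always converges exponentially to the unique minimizer. For $\sigma<\Sigma/12$ it can fail to do so from an open set of initial conditions. This result cannot be obtained from $\W_1$-contractivity (Remark \ref{rem:W1}).
\item Theorem \ref{thm:W1} gives $\W_1$-contractivity with $2$ in place of $e(e+1)$ in \eqref{eq:LM}. It also gives it for $\sigma>\frac32L\sqrt{P_\xi}$, where $P_\xi$ is the Poincar\'e constant of $\xi$. The latter condition has the optimal order for every log-concave $\xi$ (Corollary \ref{cor:lc}).
\item For the standard Gaussian measure, Theorem \ref{thm:gauss} finds the exact optimal coefficient of $L$.
\item Theorem \ref{thm:game} shows that the same quantity $\Sigma$ governs \eqref{eq:gameflow}, whatever the learning rates.
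\end{itemize}

\section{Assumptions and main results for single-agent optimization}\label{sec:main}

We fix the setting, state the results, and then compare them with earlier work. The proofs are in Appendix \ref{app:A}.

\subsection{Notation and main results}

We write $F\in\mathcal C^1$ if there is a jointly continuous function $g_\nu(x)=\frac{\delta F}{\delta\nu}(\nu,x)$, of at most linear growth in $x$ uniformly in $\nu$, such that $\int g_\nu\,\dd\nu=0$ and
\[
F(\nu')-F(\nu)=\int_0^1\!\!\int g_{(1-t)\nu+t\nu'}\,\dd(\nu'-\nu)\,\dd t\qquad\text{for all }\nu,\nu'\in\Pone.
\]

\begin{assumption}\label{ass:F}
We have $F\in\mathcal C^1$ and, for some $C,L>0$ and all $\nu,\nu',x,x'$,
\[
|g_\nu(x)|\le C,\qquad |g_{\nu'}(x')-g_\nu(x)|\le L\left(|x'-x|+\W_1(\nu',\nu)\right).
\]
The class of these functionals is denoted by $\mathcal F(C,L)$.
\end{assumption}

\begin{assumption}\label{ass:xi}
The probability measure $\xi$ has a Lebesgue density, and $\int e^{c|x|}\xi(\dd x)<\infty$ for some $c>0$.
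\end{assumption}

Assumption \ref{ass:F} is \cite[Assumption 2.1]{LM}, and Assumption \ref{ass:xi} follows from \cite[Assumption 2.2]{LM}. The flow is well posed under these assumptions (Appendix \ref{app:C}).

\begin{definition}[Critical regularization]
A value $\sigma>0$ is \emph{admissible} if, for every $F\in\mathcal F(C,L)$, problem \eqref{eq:min} has a unique minimizer $\nu^*$ and every solution of \eqref{eq:flow} converges to $\nu^*$ in $\W_1$. We let $\sigma_c=\sigma_c(\xi,C,L)$ be the supremum of the values that are not admissible.
\end{definition}

The concentration function of $\xi$ (see \cite{ledoux}) is
\[
a(r):=\sup\big\{\xi(\dist(\cdot,A)\ge r):\ A\text{ Borel},\ \xi(A)\ge\tfrac12\big\}\le\tfrac12,\qquad r>0.
\]
We set
\begin{equation}\label{eq:Sigma}
\Sigma=\Sigma(\xi,C,L):=\sup_{r>0:\ a(r)>0}\ \frac{\min\{Lr,C\}}{\log\Big(1+\dfrac{\min\{Lr,C\}}{Lr\,a(r)}\Big)} .
\end{equation}
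To estimate $\Sigma$, note that
\[
\ell(y,h):=\frac{h}{\log(1+h/y)}=\int_0^1y^{1-s}(y+h)^s\,\dd s
\]
is increasing in $y$ and $h$, and that $y\le\ell(y,h)\le y+h/2$. Moreover $ra(r)\le M_\xi$. Indeed, if $\xi(A)\ge\frac12$, then $\phi=\dist(\cdot,A)$ has median $0$, so $\int\phi\,\dd\xi\le\int|\phi-\phi(0)|\,\dd\xi\le M_\xi$. Writing $w_\xi:=\sup_rra(r)>0$, we get
\begin{equation}\label{eq:Sigmabounds}
Lw_\xi\le\Sigma\le Lw_\xi+\frac C2,\qquad \Sigma\le\frac{C}{\log\left(1+C/(LM_\xi)\right)}.
\end{equation}

Finally, we use the truncated Wasserstein distances $\W^{(r)}$ and a distance $\D$ built from them:
\[
\W^{(r)}(\nu,\nu'):=\inf_{X\sim\nu,\ X'\sim\nu'}\E\min\{|X-X'|,r\},\qquad
\D(\nu,\nu'):=\sup_{r>0}\frac{\W^{(r)}(\nu,\nu')}{\sqrt r}.
\]
With $\TV(\nu,\nu'):=\sup_A|\nu(A)-\nu'(A)|$, we have $\W^{(r)}\le\min\{r\TV,\W_1\}$ and hence $\D\le\sqrt{\TV\cdot\W_1}$.

\begin{theorem}[The critical regularization]\label{thm:main}
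Let Assumption \ref{ass:xi} hold and let $C,L>0$. Then
\[
\tfrac1{12}\Sigma\le\sigma_c\le29\,\Sigma .
\]
More precisely:
\begin{enumerate}
\item[(i)] Suppose that $\kappa:=29\Sigma/\sigma<1$ and $F\in\mathcal F(C,L)$. Then $\D(\Psi_\sigma[\nu],\Psi_\sigma[\nu'])\le\kappa\D(\nu,\nu')$ for all $\nu,\nu'$. Problem \eqref{eq:min} has a unique minimizer $\nu^*$, which is the only fixed point of $\Psi_\sigma$. Every solution of \eqref{eq:flow} satisfies $\D(\nu_t,\nu^*)\le e^{-\alpha(1-\kappa)t}\D(\nu_0,\nu^*)$ and
\begin{equation}\label{eq:rate}
\W_1(\nu_t,\nu^*)\le K\left(1+\W_1(\nu_0,\nu^*)\right)e^{-\alpha(1-\kappa)t},
\end{equation}
where $K$ depends only on $\xi,C,L,\sigma$.
\item[(ii)] Suppose that $\sigma<\Sigma/12$. Then there are $F\in\mathcal F(C,L)$ and a measure $\bar\nu$, which does not minimize $F^\sigma$, such that $\W_1(\nu_t,\bar\nu)\to0$ for all $\nu_0$ in a $\W_1$-neighbourhood of $\bar\nu$.
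\end{enumerate}
\end{theorem}

By \eqref{eq:Sigmabounds}, $\sigma_c\to0$ as $M_\xi\to0$ with $C$ and $L$ fixed, so the barrier $2C$ in \eqref{eq:LM} is not intrinsic. The constants $\frac1{12}$ and $29$ have not been optimized. The next result has small constants and concerns $\W_1$ itself. Let $P_\xi\in(0,\infty]$ be the least constant such that $\Var_\xi(f)\le P_\xi\int|\nabla f|^2\dd\xi$ for all bounded Lipschitz $f$.

\begin{theorem}[$L^1$-Wasserstein contraction]\label{thm:W1}
Let Assumptions \ref{ass:F} and \ref{ass:xi} hold. For every $\sigma>0$, the map $\Psi_\sigma$ is $\W_1$-Lipschitz with constant
\[
\kappa_1=\kappa_1(\xi,C,L,\sigma):=\min\bigg\{\frac{2LM_\xi}{\sigma}e^{2C/\sigma},\ \frac{2L\sqrt{P_\xi}}{2\sigma-L\sqrt{P_\xi}}\bigg\},
\]
where the second entry is omitted unless $2\sigma>L\sqrt{P_\xi}$. If $\kappa_1<1$, and in particular if
\[
\sigma>\min\big\{2C+2LM_\xi,\ \tfrac32L\sqrt{P_\xi}\big\},
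\]
then $\sigma$ is admissible and $\W_1(\nu_t,\nu^*)\le e^{-\alpha(1-\kappa_1)t}\W_1(\nu_0,\nu^*)$.
\end{theorem}

The Lipschitz constant in \cite[Theorem 2.3]{LM} is $\frac{LM_\xi}\sigma e^{2C/\sigma}(1+e^{2C/\sigma})$, which always exceeds $\kappa_1$.

\begin{corollary}[Log-concave reference measures]\label{cor:lc}
There is a universal $c>0$ such that, for every $\xi$ with a log-concave density and all $C,L>0$,
\[
cL\sqrt{P_\xi}\le\sigma_c\le\tfrac32L\sqrt{P_\xi}.
\]
\end{corollary}

Now let $\gamma_d$ be the standard Gaussian measure on $\R^d$, for which $P_{\gamma_d}=1$, and let $Z,Z'\sim\gamma_1$ be independent. Let $\lambda_G$ be the largest eigenvalue of the Hilbert--Schmidt operator
\[
(\mathcal Kf)(s):=\E\big[\min\{s,|Z|\}f(|Z|)\big]
\]
on $L^2$ of the law of $|Z|$. Testing with $f(s)=s$ gives $\lambda_G\ge\E[\min\{|Z|,|Z'|\}|ZZ'|]=\pi^{-1/2}$. The Hilbert--Schmidt norm gives $\lambda_G^2\le\E\min\{|Z|,|Z'|\}^2=1-2/\pi$. Both integrals are computed in polar coordinates. Thus $0.564<\lambda_G<0.603$.

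\begin{theorem}[The optimal Gaussian constant]\label{thm:gauss}
Let $\xi=\gamma_d$, with $d\ge1$, and let $C,L>0$. If $\kappa:=\lambda_GLe^{4C/\sigma}/\sigma<1$, then $\sigma$ is admissible and \eqref{eq:rate} holds. If $\sigma<\lambda_GL$, then for some $F\in\mathcal F(C,L)$ the map $\Psi_\sigma$ has a fixed point which does not minimize $F^\sigma$. Consequently,
\[
\lambda_GL\le\sigma_c(\gamma_d,C,L)\le\min\big\{\lambda_GL+4C,\ \tfrac32L\big\}.
\]
\end{theorem}

Hence $\lambda_G$ is the smallest $k$ for which some condition of the form $\sigma>k'C+kL$ guarantees convergence. The corresponding coefficient in \eqref{eq:LM} is asymptotic to $e(e+1)\sqrt d$.

\begin{remark}[$\W_1$-contractivity does not reach the threshold]\label{rem:W1}
Let $d=C=L=1$ and $\xi_R(\dd x)\propto(1+|x|)^{-2}e^{-|x|/R}\dd x$. Then $\xi_R(|x|\ge t)<1/(1+t)$ for $t>0$. Every set of measure at least $\frac12$ therefore meets $[-1,1]$, which gives $ra(r)\le1$. By \eqref{eq:Sigmabounds} and Theorem \ref{thm:main}, every $\sigma\ge44$ is admissible for all $R$.

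Take $\psi(x)=\max\{-1,\min\{x,1\}\}$ and $F(\nu)=z^2/6$, where $z=\int\psi\,\dd\nu$. Then $g_\nu=z(\psi-z)/3$, so $F\in\mathcal F(1,1)$. The mean of $\Psi_\sigma[\delta_t]$ has derivative $-\frac1{3\sigma}\int x\psi\,\dd\xi_R$ at $t=0$, and this diverges as $R\to\infty$. So for fixed $\sigma$ the $\W_1$-Lipschitz constant of $\Psi_\sigma$ is unbounded in $R$.
\end{remark}

\subsection{Markov Decision Processes}

Let $F(\nu)$ be the regularized discounted cost of a softmax policy whose logits are $\int f(\theta,s,a)\,\nu(\dd\theta)$. It is verified in \cite{LM} that Assumption \ref{ass:F} holds when the cost, $f$ and $\nabla_\theta f$ are bounded. The dimension $d$ enters $C$ and $L$ only through these bounds. For a Gaussian prior with covariance $v^2I_d$, Theorem \ref{thm:W1} gives exponential convergence as soon as $\sigma>\frac32vL$, whereas \eqref{eq:LM} asks for $\sigma$ of order $C+vL\sqrt d$. Our lower bounds concern the whole class $\mathcal F(C,L)$, and a particular decision process may need less regularization.

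\subsection{Comparison to earlier work}

The closest result is \eqref{eq:LM}, and we keep the scheme of \cite{LM}: a contraction estimate for $\Psi_\sigma$, followed by an integral inequality for the flow. For the Wasserstein gradient flow, Leahy et al.\ \cite{leahy} have a condition with no explicit dependence on $d$. It requires a strongly log-concave $\xi$ and Lipschitz bounds on $\nabla_xg_\nu$. Monmarch\'e \cite{monmarche} proves functional inequalities for mean-field particle systems beyond convexity, assuming bounds on the second flat derivative.

More recently, Lavigne \cite{lavigne} studied the discrete-time scheme for several regularizers. For general non-convex energies, that work gives sublinear bounds on the smallest exploitability along the iterates, which is a measure of stationarity. Wang \cite{wang} finds the sharp constant in a spectral condition for affine logit maps on a finite simplex. To our knowledge, neither a two-sided estimate of $\sigma_c$ for general $\xi$ nor the constant $\lambda_G$ has appeared before.

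The main new step is Lemma \ref{lem:mod}, which uses the symmetry of the second differences of $F$ to control $g_{\nu'}-g_\nu$ at every length scale. Several other ingredients are classical. Estimating a Gibbs map through covariances is standard in high-temperature uniqueness proofs, and is also used in \cite{wang}. The distance $\D$ is modelled on real interpolation with parameters $(\frac12,\infty)$ \cite{BL}. Concave functions of the distance are used to obtain contractions for diffusions in \cite{eberle}. Our use of the Poincar\'e inequality adapts an argument from \cite{bobkov}, and our counterexamples are of Curie--Weiss type.

\section{Assumptions and main results for min-max problems}\label{sec:game}

Let $\widetilde\W_1((\nu,\mu),(\nu',\mu')):=\W_1(\nu,\nu')+\W_1(\mu,\mu')$. The following hypothesis on $F$ is \cite[Assumption 3.1]{LM}.

\begin{assumption}\label{ass:game}
The functional $F$ is $\mathcal C^1$ in each variable. Its flat derivatives $g_{\nu,\mu}(x)=\frac{\delta F}{\delta\nu}(\nu,\mu,x)$ and $\bar g_{\nu,\mu}(x)=\frac{\delta F}{\delta\mu}(\nu,\mu,x)$ are bounded by $C$ and $\bar C$, respectively. They are Lipschitz for the distance $|x-x'|+\widetilde\W_1$ with constants $L$ and $\bar L$, respectively.
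\end{assumption}

\begin{theorem}[Convergence for arbitrary learning rates]\label{thm:game}
Let $\xi$ and $\rho$ satisfy Assumption \ref{ass:xi}, and put $\Sigma_\nu=\Sigma(\xi,C,L)$ and $\Sigma_\mu=\Sigma(\rho,\bar C,\bar L)$. Let $(\kappa_\nu,\kappa_\mu)$ be either of the pairs
\[
\text{(a)}\ \ \big(29\Sigma_\nu/\sigma_\nu,\ 29\Sigma_\mu/\sigma_\mu\big),\qquad
\text{(b)}\ \ \big(\kappa_1(\xi,C,L,\sigma_\nu),\ \kappa_1(\rho,\bar C,\bar L,\sigma_\mu)\big).
\]
If Assumption \ref{ass:game} holds and $\kappa:=\kappa_\nu+\kappa_\mu<1$, then \eqref{eq:game} has a unique MNE $(\nu^*,\mu^*)$. For all $\alpha_\nu,\alpha_\mu>0$, every solution of \eqref{eq:gameflow} satisfies
\[
\widetilde\W_1\big((\nu_t,\mu_t),(\nu^*,\mu^*)\big)\le Ke^{-(1-\kappa)\min\{\alpha_\nu,\alpha_\mu\}t},
\]
with $K$ independent of $t,\alpha_\nu,\alpha_\mu$.

Conversely, suppose that $\sigma_\nu<\Sigma_\nu/12$ or $\sigma_\mu<\Sigma_\mu/12$. Then for some $F$ satisfying Assumption \ref{ass:game}, the flow converges from a non-empty open set of initial conditions to a pair which is not an MNE.
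\end{theorem}

In particular, $\sigma_\nu>58\Sigma_\nu$ and $\sigma_\mu>58\Sigma_\mu$ suffice, and both conditions are optimal up to a universal factor. Choice (b) covers all the parameters allowed in \cite[Section 3]{LM}, with a larger exponent.

\appendix

\section{Proofs of the main results in Section \ref{sec:main}}\label{app:A}

Assumption \ref{ass:xi} is in force throughout. We first reduce all three upper bounds to a covariance estimate.

\subsection{Reduction to a covariance estimate}

\begin{lemma}\label{lem:mod}
Let $F\in\mathcal F(C,L)$ and $u=g_{\nu'}-g_\nu$. For all $x\ne y$,
\[
|u(x)-u(y)|\le2L\,\W^{(|x-y|)}(\nu,\nu').
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Two bounds.} Assumption \ref{ass:F} immediately gives
\begin{equation}\label{eq:b1}
|u(x)-u(y)|\le2L\,\W_1(\nu,\nu').
\end{equation}
For $\varepsilon\in(0,1)$, write $S_z\nu=(1-\varepsilon)\nu+\varepsilon\delta_z$ and
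\[
\Delta_\varepsilon=F(S_x\nu')-F(S_y\nu')-F(S_x\nu)+F(S_y\nu).
\]
By the definition of the flat derivative, $\Delta_\varepsilon/\varepsilon\to u(x)-u(y)$ as $\varepsilon\to0$. Pairing instead the terms with the same $S_z$, and writing $\nu^t=(1-t)\nu+t\nu'$, we find
\[
\Delta_\varepsilon=(1-\varepsilon)\int_0^1\!\!\int\left(g_{S_x\nu^t}-g_{S_y\nu^t}\right)\dd(\nu'-\nu)\,\dd t.
\]
The integrand is bounded in absolute value by $L\W_1(S_x\nu^t,S_y\nu^t)\le L\varepsilon|x-y|$. Hence
\begin{equation}\label{eq:b2}
|u(x)-u(y)|\le2L|x-y|\TV(\nu,\nu').
\end{equation}

\emph{Step 2: Splitting a coupling.} Let $r=|x-y|$ and let $(X,X')$ be a coupling of $\nu$ and $\nu'$. Let $\nu''\in\Pone$ be the law of the variable which equals $X'$ when $|X-X'|\le r$, and $X$ otherwise. Then
\[
\W_1(\nu,\nu'')\le\E\big[|X-X'|\mathbf 1_{\{|X-X'|\le r\}}\big],\qquad \TV(\nu'',\nu')\le\mathbb P(|X-X'|>r).
\]
Applying \eqref{eq:b1} to $(\nu,\nu'')$ and \eqref{eq:b2} to $(\nu'',\nu')$ gives $|u(x)-u(y)|\le2L\,\E\min\{|X-X'|,r\}$. It remains to take the infimum over couplings.
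\end{proof}

A \emph{gauge} is a concave non-decreasing function $\omega:(0,\infty)\to(0,\infty)$. It satisfies $\min\{r,1\}\le\omega(r)/\omega(1)\le\max\{r,1\}$. Therefore
\[
\D_\omega(\nu,\nu'):=\sup_{r>0}\frac{\W^{(r)}(\nu,\nu')}{\omega(r)}\le\frac{\max\{1,\W_1(\nu,\nu')\}}{\omega(1)}
\]
defines a distance on $\Pone$. A function $u$ \emph{has modulus} $\omega$ if $|u(x)-u(y)|\le\omega(|x-y|)$ for $x\neq y$. Let $\mathcal L_r$ be the set of functions with modulus $\min\{\cdot,r\}$. By Kantorovich--Rubinstein duality \cite[Chapter 5]{villani},
\begin{equation}\label{eq:KR}
\W^{(r)}(\nu,\nu')=\sup_{\phi\in\mathcal L_r}\int\phi\,\dd(\nu-\nu').
\end{equation}
The gauge $\omega(r)=\sqrt r$ gives $\D$. The gauge $\omega\equiv1$ gives $\W_1$, as one sees by truncating $1$-Lipschitz functions.

A \emph{tilt} is a probability measure $m\propto e^{-g/\sigma}\xi$, where $g$ is $L$-Lipschitz and $|g|\le C$. Note that $\dd m/\dd\xi\le e^{2C/\sigma}$. Let $\Gamma_\omega$ be the least constant such that
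\[
\Cov_m(\phi,u)\le\Gamma_\omega\,\omega(r)
\]
for all tilts $m$, all $r>0$, all $\phi\in\mathcal L_r$ and all bounded continuous $u$ with modulus $\omega$. Replacing $u$ by $-u$ gives the same bound for the absolute value. We also set
\[
B_\omega:=\tfrac12e^{4C/\sigma}\iint|x-y|\,\omega(|x-y|)\,\xi(\dd x)\xi(\dd y)<\infty.
\]

\begin{lemma}\label{lem:tilt}
Let $m,m'$ be the tilts defined by $g,g'$, and suppose that $g'-g$ has modulus $N\omega$ for some $N\ge0$. Then $\D_\omega(m,m')\le N\Gamma_\omega/\sigma$ and $\W_1(m,m')\le NB_\omega/\sigma$.
\end{lemma}

\begin{proof}
Put $u=g'-g$. For $t\in[0,1]$ the function $g+tu$ defines a tilt $m_t$, and for Lipschitz $\phi$,
\[
\frac{\dd}{\dd t}\int\phi\,\dd m_t=-\frac1\sigma\Cov_{m_t}(\phi,u).
\]
Integrating in $t$ and using \eqref{eq:KR} gives the first bound. For the second, take $\phi$ to be $1$-Lipschitz and write the covariance as $\frac12\iint(\phi(x)-\phi(y))(u(x)-u(y))\,m_t(\dd x)m_t(\dd y)$.
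\end{proof}

\begin{proposition}\label{prop:red}
For $F\in\mathcal F(C,L)$ and any gauge $\omega$,
\begin{equation}\label{eq:contr}
\D_\omega(\Psi_\sigma[\nu],\Psi_\sigma[\nu'])\le\frac{2L\Gamma_\omega}\sigma\D_\omega(\nu,\nu'),\qquad
\W_1(\Psi_\sigma[\nu],\Psi_\sigma[\nu'])\le\frac{2LB_\omega}\sigma\D_\omega(\nu,\nu').
\end{equation}
If $2L\Gamma_\omega/\sigma\le\kappa$ for some $\kappa\in(0,1)$, then $F^\sigma$ has a unique minimizer $\nu^*$, which is the only fixed point of $\Psi_\sigma$. Moreover $\D_\omega(\nu_t,\nu^*)\le e^{-\alpha(1-\kappa)t}\D_\omega(\nu_0,\nu^*)$ and
\[
\W_1(\nu_t,\nu^*)\le e^{-\alpha(1-\kappa)t}\Big(\W_1(\nu_0,\nu^*)+\frac{2LB_\omega}{\sigma\kappa}\D_\omega(\nu_0,\nu^*)\Big).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:mod}, we may apply Lemma \ref{lem:tilt} with $N=2L\D_\omega(\nu,\nu')$. This proves \eqref{eq:contr}. By Lemma \ref{lem:exist}, a minimizer exists and every minimizer is a fixed point. A contraction has at most one fixed point, so both uniqueness claims follow.

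The integral form of \eqref{eq:flow} is
\begin{equation}\label{eq:duhamel}
\nu_t=e^{-\alpha t}\nu_0+\int_0^t\alpha e^{-\alpha(t-s)}\Psi_\sigma[\nu_s]\,\dd s .
\end{equation}
The function $D(t)=\D_\omega(\nu_t,\nu^*)$ is lower semicontinuous and locally bounded. By \eqref{eq:KR}, \eqref{eq:contr} and \eqref{eq:duhamel},
\[
D(t)\le e^{-\alpha t}D(0)+\kappa\int_0^t\alpha e^{-\alpha(t-s)}D(s)\,\dd s .
\]
Lemma \ref{lem:gronwall} gives the decay of $D$. The bound in $\W_1$ then follows from \eqref{eq:duhamel}, the second estimate in \eqref{eq:contr}, and
\[
\int_0^t\alpha e^{-\alpha(t-s)}e^{-\alpha(1-\kappa)s}\dd s\le\kappa^{-1}e^{-\alpha(1-\kappa)t}.\qedhere
\]
\end{proof}

\subsection{General reference measures}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put $\varepsilon=\Sigma/\sigma<\frac1{29}$.

\emph{Step 1: Concentration of $\xi$.} Let $t>0$ and $h=\min\{t,C\}$. Taking $r=t/L$ in \eqref{eq:Sigma} gives $t\,a(t/L)\le h/(e^{h/\Sigma}-1)$. Since $x/(e^x-1)\le e^{-x/2}$ and $h\ge\frac12\min\{t,2C\}$, we obtain
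\begin{equation}\label{eq:a}
a(t/L)\le\frac\Sigma t\exp\Big(-\frac{\min\{t,2C\}}{4\Sigma}\Big).
\end{equation}
For $t\le2C$, the inequality $e^{-x}\le1/(2x)$ now yields $a(t/L)\le\min\{\frac12,2\Sigma^2/t^2\}$. Hence
\begin{equation}\label{eq:inta}
\int_0^{2C}a(t/L)\,\dd t\le2\Sigma.
\end{equation}

\emph{Step 2: Concentration of tilts.} We claim that for every tilt $m$, every $A$ with $\xi(A)\ge\frac12$ and every $s>0$,
\begin{equation}\label{eq:tail}
m(\dist(\cdot,A)\ge s)\le\frac ws,\qquad w:=\frac{\Sigma}{L(1-6\varepsilon)}.
\end{equation}
Write $m\propto e^{v/\sigma}\xi$, where $v$ is $L$-Lipschitz, has $\xi$-median $0$, and satisfies $|v|\le2C$. For $t>0$, both $\xi(v\ge t)$ and $\xi(v\le-t)$ are at most $a(t/L)$. By \eqref{eq:inta},
\[
\int e^{v/\sigma}\dd\xi\ge1+\frac1\sigma\int v\,\dd\xi\ge1-2\varepsilon.
\]
Let $E=\{\dist(\cdot,A)\ge s\}$ and $t_0=\min\{Ls,2C\}$. Then
\[
\int_Ee^{v/\sigma}\dd\xi\le e^{t_0/\sigma}a(s)+\frac1\sigma\int_{t_0}^{2C}e^{t/\sigma}a(t/L)\,\dd t.
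\]
By \eqref{eq:a}, the first term is at most $\Sigma/(Ls)$. The second term vanishes unless $t_0=Ls$, in which case \eqref{eq:a} bounds it by
\[
\frac\Sigma{Ls}\cdot\frac1\sigma\int_0^\infty e^{t/\sigma-t/(4\Sigma)}\dd t=\frac\Sigma{Ls}\cdot\frac{4\varepsilon}{1-4\varepsilon}.
\]
Thus $m(E)\le\Sigma/\big(Ls(1-4\varepsilon)(1-2\varepsilon)\big)$, which implies \eqref{eq:tail}.

\emph{Step 3: The covariance.} Take $\omega(r)=\sqrt r$. Let $\phi\in\mathcal L_r$ and let $u$ be bounded with modulus $\omega$. After subtracting constants, both have $\xi$-median $0$. Hoeffding's identity reads
\begin{equation}\label{eq:hoeff}
\Cov_m(\phi,u)=\iint_{\R^2}\Cov_m\big(\mathbf 1_{\{\phi>s\}},\mathbf 1_{\{u>t\}}\big)\,\dd t\,\dd s.
\end{equation}
The integrand vanishes unless $s$ lies in $J=[\inf\phi,\sup\phi]$, an interval of length at most $r$. It is also bounded by the $m$-measure of each of the two sets and of each of their complements.

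For $s>0$, the set $\{\phi>s\}$ is at distance at least $s$ from $\{\phi\le0\}$. For $s<0$, the set $\{\phi\le s\}$ is at distance at least $|s|$ from $\{\phi\ge0\}$. The same holds for $u$, with distance $t^2$. By \eqref{eq:tail},
\[
\Cov_m(\phi,u)\le w\int_J\int_\R\min\Big\{\frac1{|s|},\frac1{t^2}\Big\}\dd t\,\dd s
=4w\int_J\frac{\dd s}{\sqrt{|s|}}\le4w\int_{-r/2}^{r/2}\frac{\dd s}{\sqrt{|s|}}=8\sqrt2\,w\sqrt r.
\]
Since $16\sqrt2<23$ and $1-6\varepsilon>\frac{23}{29}$, we conclude that
\begin{equation}\label{eq:Gamma}
\frac{2L\Gamma_\omega}\sigma\le\frac{16\sqrt2\,\varepsilon}{1-6\varepsilon}\le\frac{29\Sigma}{\sigma}.
\end{equation}
Proposition \ref{prop:red} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Since $12\sigma<\Sigma$, there are $r>0$ and $A$ with $\xi(A)\ge\frac12$ such that $p:=\xi(\dist(\cdot,A)\ge r)>0$ and
\begin{equation}\label{eq:choice}
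12\sigma<\ell(Lrp,h),\qquad h:=\min\{Lr,C\}.
\end{equation}
In particular $12\sigma<\ell(Lr/2,Lr)<Lr$. Set
\[
\beta=\frac{4\sigma}{3Lr}<\frac19,\qquad T=\frac h{4\sigma},\qquad\text{so that}\quad\beta T=\frac h{3Lr}\le\frac13.
\]
Let $\phi=\min\{\dist(\cdot,A)/r,1\}$, $\Lambda(\theta)=\log\int e^{\theta\phi}\dd\xi$ and $m_\theta=e^{\theta\phi-\Lambda(\theta)}\xi$. Then $\Lambda'(\theta)=\int\phi\,\dd m_\theta$ and $\Lambda''(\theta)=\Var_{m_\theta}(\phi)>0$.

\emph{Step 1: $\Lambda''>\beta$ somewhere in $[0,T]$.} Suppose that $\Lambda''\le\beta$ on $[0,T]$. As $\xi(\phi>0)\le\frac12$, the Cauchy--Schwarz inequality gives $\Lambda'(0)^2\le\frac12\int\phi^2\dd\xi$. Equivalently, $\Lambda'(0)^2\le\Lambda''(0)$, and so $\Lambda'(0)\le\frac13$. Integrating, we get $\Lambda'(T)\le\frac23$ and $\Lambda(T)\le\frac T3+\frac{\beta T^2}2\le\frac T2$. Keeping only the contribution of $\{\phi=1\}$ to the variance,
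\[
\beta\ge\Lambda''(T)\ge(1-\Lambda'(T))^2\,p\,e^{T-\Lambda(T)}\ge\frac p9e^{T/2}.
\]
It follows that
\[
\frac h{Lrp}=\frac{3\beta T}p\ge\frac T3e^{T/2}\ge e^{T/3}-1.
\]
Hence $\ell(Lrp,h)\le3h/T=12\sigma$, contradicting \eqref{eq:choice}.

\emph{Step 2: Construction of $F$.} By continuity, $\Lambda''>\beta$ on an interval $[\theta_1,\theta_2]$ with $0<\theta_1<\theta_2<T$. Let $z_i=\Lambda'(\theta_i)$ and let $I$ be the inverse of $\Lambda'$ on $[z_1,z_2]$, so that $\max I'<1/\beta$. Fix $z_0\in(z_1,z_2)$. Choose a smooth function $b$ on $[z_1,z_2]$ with
\[
b(z_1)=b(z_2)=0,\qquad b<0\ \text{ on }(z_1,z_0),\qquad\int_{z_1}^{z_2}b(z)\,\dd z>0.
\]
After multiplying $b$ by a small positive number, $\vartheta=I+b$ is $\beta^{-1}$-Lipschitz and takes values in $[0,T]$. Extend $\vartheta$ by $\theta_1$ to the left of $z_1$ and by $\theta_2$ to the right of $z_2$. With $z_\nu=\int\phi\,\dd\nu\in[0,1]$, define
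\[
F(\nu)=-\sigma\int_0^{z_\nu}\vartheta(z)\,\dd z,\qquad\text{so that}\qquad g_\nu(x)=-\sigma\vartheta(z_\nu)(\phi(x)-z_\nu).
\]
Then $|g_\nu|\le\sigma T\le C$, and $g_\nu$ is Lipschitz in $x$ with constant $\sigma T/r\le L$. As a function of $z_\nu$ it is Lipschitz with constant $\sigma/\beta+\sigma T=\frac34Lr+\frac14h\le Lr$. Since $|z_\nu-z_{\nu'}|\le\W_1(\nu,\nu')/r$, we have $F\in\mathcal F(C,L)$.

\emph{Step 3: The flow.} We have $\Psi_\sigma[\nu]=m_{\vartheta(z_\nu)}$, so $z(t)=z_{\nu_t}$ solves
\[
\dot z=\alpha\big(\Lambda'(\vartheta(z))-z\big).
\]
The right-hand side is Lipschitz, positive for $z<z_1$, and negative on $(z_1,z_0)$. Hence $z(t)\to z_1$ whenever $z_{\nu_0}<z_0$. In that case $\Psi_\sigma[\nu_t]\to\bar\nu:=m_{\theta_1}$ in $\W_1$, and then $\nu_t\to\bar\nu$ by \eqref{eq:duhamel}. The set $\{\nu:z_\nu<z_0\}$ is open and contains $\bar\nu$.

Finally, $\KL(m_{I(z)}|\xi)=zI(z)-\Lambda(I(z))$ has derivative $I(z)$. Therefore $\frac{\dd}{\dd z}F^\sigma(m_{I(z)})=-\sigma b(z)$ on $[z_1,z_2]$, and $F^\sigma(m_{\theta_2})<F^\sigma(\bar\nu)$.
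\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W1}]
We apply Proposition \ref{prop:red} with $\omega\equiv1$. Let $m=p\,\xi$ be a tilt, let $\phi$ be bounded and $1$-Lipschitz, and let $\sup u-\inf u\le1$. First,
\[
\Cov_m(\phi,u)=\int(\phi-\phi(0))\Big(u-\int u\,\dd m\Big)\dd m\le\int|x|\,m(\dd x)\le e^{2C/\sigma}M_\xi .
\]
Next suppose that $2\sigma>L\sqrt{P_\xi}$. Choose $c$ so that $f=(\phi-c)\sqrt p$ has $\xi$-mean zero. This function is bounded and Lipschitz, and $|\nabla f|\le\sqrt p+\frac L{2\sigma}|f|$ almost everywhere. The Poincar\'e inequality gives
\[
\|f\|_{L^2(\xi)}\le\sqrt{P_\xi}\Big(1+\frac L{2\sigma}\|f\|_{L^2(\xi)}\Big).
\]
Since $\Var_m(\phi)\le\|f\|_{L^2(\xi)}^2$ and $\Var_m(u)\le\frac14$, we obtain
\[
\Cov_m(\phi,u)\le\frac{\sigma\sqrt{P_\xi}}{2\sigma-L\sqrt{P_\xi}}.
\]
The two estimates show that $2L\Gamma_\omega/\sigma\le\kappa_1$. The first entry of $\kappa_1$ is below $1$ when $\sigma>2C+2LM_\xi$, because $\sigma e^{-2C/\sigma}\ge\sigma-2C$. The second is below $1$ when $\sigma>\frac32L\sqrt{P_\xi}$.
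\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lc}]
Log-concave densities have exponential tails, so Assumption \ref{ass:xi} holds and Theorem \ref{thm:W1} gives the upper bound. For the lower bound we use a theorem of E.~Milman (\cite{milman1}, \cite[Section 7.1]{milman2}, combined with Cheeger's inequality). It states that there is a universal $c_0>0$ such that, if $\xi$ is log-concave and $a(r_0)\le\frac14$, then $r_0\ge c_0\sqrt{P_\xi}$. We may take $r_0=4w_\xi$. By Theorem \ref{thm:main} and \eqref{eq:Sigmabounds}, $\sigma_c\ge Lw_\xi/12\ge c_0L\sqrt{P_\xi}/48$.
\end{proof}

\subsection{The Gaussian reference measure}

The kernel of $\mathcal K$ is symmetric and non-negative, so $\lambda_G$ has an eigenfunction $f_*\ge0$ with $\E f_*(|Z|)^2=1$. The identity $f_*=\mathcal Kf_*/\lambda_G$ shows that $f_*$ is bounded, concave, non-decreasing and positive on $(0,\infty)$.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
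In Steps 1--3 we use the gauge
\[
\omega(r):=2f_*(r/2)=\lambda_G^{-1}\E\big[\min\{r,2|Z|\}f_*(|Z|)\big]=\int\min\{r,q\}\,\mathfrak n(\dd q),
\]
where $\mathfrak n(\cdot)=\lambda_G^{-1}\E[f_*(|Z|)\mathbf 1_{\{2|Z|\in\cdot\}}]$ is a finite positive measure. Fix a tilt $m$, a function $\phi\in\mathcal L_r$, and a bounded $u$ with modulus $\omega$. Let $\mathsf N$ be the distribution function of $Z$, and let $\chi_q(x)=\max\{-q/2,\min\{x,q/2\}\}$.

\emph{Step 1: Reduction to the line.} Put $u^*(z)=\inf\{t:\gamma_d(u\le t)\ge\mathsf N(z)\}$, and define $\phi^*$ in the same way. These functions are non-decreasing, and their laws under $\gamma_1$ are those of $u$ and $\phi$ under $\gamma_d$.

The Gaussian isoperimetric inequality of Sudakov--Tsirelson and Borell \cite{borell} states that if $\gamma_d(A)\ge\mathsf N(z)$, then $\gamma_d(\dist(\cdot,A)\le q)\ge\mathsf N(z+q)$. Applied to the closed set $A=\{u\le u^*(z)\}$, it gives $u^*(z+q)\le u^*(z)+\omega(q)$. So $u^*$ has modulus $\omega$, and likewise $\phi^*$ has modulus $\min\{\cdot,r\}$.

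For sets $E,E'$ of Gaussian measures $p,p'$, we have
\[
\Cov_m(\mathbf 1_E,\mathbf 1_{E'})\le m(E\cap E')\,m(E^c\cap E'^c)\le e^{4C/\sigma}\min\{p,p'\}\,(1-\max\{p,p'\}).
\]
Apart from the exponential factor, the right-hand side is the covariance of the indicators of two nested sets of measures $p,p'$. By \eqref{eq:hoeff},
\begin{equation}\label{eq:rearr}
\Cov_m(\phi,u)\le e^{4C/\sigma}\Cov_{\gamma_1}(\phi^*,u^*).
\end{equation}

\emph{Step 2: Reduction to the functions $\chi_q$.} We claim that for every bounded non-decreasing $v:\R\to\R$,
\begin{equation}\label{eq:ramp}
\Cov_{\gamma_1}(v,u^*)\le\int\sup_{z\in\R}\Cov_{\gamma_1}\big(v,\chi_q(\cdot-z)\big)\,\mathfrak n(\dd q).
\end{equation}
The function $G(t)=\int_t^\infty(v-\E v(Z))\,\dd\gamma_1$ is first non-decreasing, then non-increasing, and tends to $0$ at $\pm\infty$. So the sets $I_h=\{G>h\}$, $h>0$, are nested bounded intervals. We have
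\[
\Cov_{\gamma_1}(v,u^*)=\int G\,\dd u^*\le\int_0^\infty\omega(|I_h|)\,\dd h=\int\!\!\int_0^\infty\min\{|I_h|,q\}\,\dd h\,\mathfrak n(\dd q),
\]
with $\omega(0)=0$. Given $q$, choose an interval $J$ of length $q$ which, up to endpoints, contains every $I_h$ of length at most $q$ and is contained in all the others. If $z$ is its centre, the inner integral equals
\[
\int_0^\infty|I_h\cap J|\,\dd h=\int_JG(t)\,\dd t=\Cov_{\gamma_1}\big(v,\chi_q(\cdot-z)\big).
\]
This proves \eqref{eq:ramp}. The same argument applies with $(\phi^*,\delta_r)$ in place of $(u^*,\mathfrak n)$. Using both versions, we get
\[
\Cov_{\gamma_1}(\phi^*,u^*)\le\int\sup_{z,z'}\Cov_{\gamma_1}\big(\chi_r(\cdot-z'),\chi_q(\cdot-z)\big)\,\mathfrak n(\dd q).
\]

\emph{Step 3: Centring.} The last covariance is the integral of
\[
k(s,t)=\min\{\mathsf N(s)\mathsf N(-t),\ \mathsf N(t)\mathsf N(-s)\}
\]
over the $r\times q$ rectangle centred at $(z',z)$. The function $k$ is even and log-concave on $\R^2$. Convolutions of log-concave functions are log-concave \cite{prekopa}, so this integral is an even log-concave function of $(z',z)$. It is therefore largest at the origin. Since $\int\min\{|Z|,q/2\}\,\mathfrak n(\dd q)=\frac12\omega(2|Z|)=f_*(|Z|)$, we obtain
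\[
\Cov_{\gamma_1}(\phi^*,u^*)\le\E\big[\min\{|Z|,r/2\}f_*(|Z|)\big]=\lambda_Gf_*(r/2)=\tfrac12\lambda_G\,\omega(r).
\]
With \eqref{eq:rearr}, this gives $2L\Gamma_\omega/\sigma\le\lambda_GLe^{4C/\sigma}/\sigma$, and Proposition \ref{prop:red} proves the first assertion. The upper bound on $\sigma_c$ follows from $\sigma e^{-4C/\sigma}\ge\sigma-4C$ and Theorem \ref{thm:W1}.

\emph{Step 4: An almost extremal kernel.} Now let $\sigma<\lambda_GL$, and fix $L'<L$ with $\sigma<\lambda_GL'$. For $n\ge1$ let $\eta=n^{-1/2}$, and define $\psi=(\psi_1,\dots,\psi_n)$ and $H_n$ by
\[
\psi_j(x)=\sgn(x_1)\min\big\{1,(|x_1|/\eta-j+1)_+\big\},\qquad H_n(x,y)=\eta\,\psi(x)\cdot\psi(y).
\]
The functions $\psi_j$ are bounded by $1$ and $\eta^{-1}$-Lipschitz, and their gradients have essentially disjoint supports. Hence $H_n(x,\cdot)$ is $1$-Lipschitz for every $x$, and $|H_n(x,y)|\le|y_1|$. As $n\to\infty$,
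\[
H_n(x,y)\to\sgn(x_1y_1)\min\{|x_1|,|y_1|\}.
\]
Let $f(x)=\sgn(x_1)f_*(|x_1|)$. By dominated convergence,
\[
\lambda_n:=\iint H_n(x,y)f(x)f(y)\,\gamma_d(\dd x)\gamma_d(\dd y)\longrightarrow\lambda_G .
\]
Fix $n$ such that $\sigma<\lambda_nL'$.

\emph{Step 5: Localization.} Let $\zeta_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\varepsilon>0$ and $z\in\R^n$, put
\[
\zeta(z)=\zeta_0\big(\varepsilon\log(|z|/\varepsilon)\big),\qquad Q(z)=\tfrac12|z|^2\zeta(z),
\]
with $\zeta(0)=1$. Then $\zeta=1$ near the origin and $\zeta=0$ for $|z|\ge\varepsilon$. Also $|z||\nabla\zeta|+|z|^2|\nabla^2\zeta|=O(\varepsilon)$. Consequently $\nabla Q=O(\varepsilon)$ and $\nabla^2Q=\zeta\,\mathrm{Id}+O(\varepsilon)$, uniformly on $\R^n$. Here and below, the implied constants depend only on $n$, $L$ and $\zeta_0$. With $z_\nu=\int\psi\,\dd\nu$, define
\[
F(\nu)=-L'\eta\,Q(z_\nu),\qquad\text{so that}\qquad g_\nu(x)=-L'\eta\,\nabla Q(z_\nu)\cdot(\psi(x)-z_\nu).
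\]
Both $\sup|g_\nu|$ and the Lipschitz constant of $g_\nu$ in $x$ are $O(\varepsilon)$. Along $\nu^t=(1-t)\nu+t\nu'$,
\[
\frac{\dd}{\dd t}g_{\nu^t}(x)=-L'\zeta(z_{\nu^t})\int H_n(x,y)\,(\nu'-\nu)(\dd y)+O(\varepsilon)|z_{\nu'}-z_\nu| .
\]
This is at most $(L'+O(\varepsilon))\W_1(\nu,\nu')$ in absolute value. Hence $F\in\mathcal F(C,L)$ when $\varepsilon$ is small.

Since $\psi$ is odd, $z_{\gamma_d}=0$ and $g_{\gamma_d}=0$, so $\gamma_d$ is a fixed point of $\Psi_\sigma$. The function $f$ is bounded, with mean $0$ and variance $1$ under $\gamma_d$. For small $t\neq0$, therefore,
\[
F^\sigma\big((1+tf)\gamma_d\big)-F^\sigma(\gamma_d)=\frac{t^2}2(\sigma-L'\lambda_n)+o(t^2)<0.\qedhere
\]
\end{proof}

\section{Proofs of the main results in Section \ref{sec:game}}

\begin{proof}[Proof of Theorem \ref{thm:game}]
\emph{Step 1: Contraction.} We begin with choice (a). Let $u=g_{\nu,\mu'}-g_{\nu,\mu}$. Assumption \ref{ass:game} gives $|u(x)-u(y)|\le2L\W_1(\mu,\mu')$. With $S_z$ as in Lemma \ref{lem:mod} and $\mu^t=(1-t)\mu+t\mu'$,
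\begin{multline*}
F(S_x\nu,\mu')-F(S_y\nu,\mu')-F(S_x\nu,\mu)+F(S_y\nu,\mu)\\
=\int_0^1\!\!\int\big(\bar g_{S_x\nu,\mu^t}-\bar g_{S_y\nu,\mu^t}\big)\,\dd(\mu'-\mu)\,\dd t .
\end{multline*}
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $|u(x)-u(y)|\le2\bar L|x-y|\TV(\mu,\mu')$. We split a coupling of $\mu$ and $\mu'$ as in Lemma \ref{lem:mod}, now at the scale $r=\bar L|x-y|/L$, and obtain
\[
|u(x)-u(y)|\le2L\W^{(r)}(\mu,\mu')\le2\sqrt{L\bar L|x-y|}\;\D(\mu,\mu').
\]
Set $d_1=\sqrt L\,\D$, $d_2=\sqrt{\bar L}\,\D$ and $R=d_1(\nu,\nu')+d_2(\mu,\mu')$. By the last bound and Lemma \ref{lem:mod}, the function $g_{\nu',\mu'}-g_{\nu,\mu}$ has modulus $r\mapsto2\sqrt L\,R\sqrt r$. Lemma \ref{lem:tilt} and \eqref{eq:Gamma}, together with the symmetric argument for the second player, give
\begin{equation}\label{eq:gamecontr}
d_1\big(\Psi_{\sigma_\nu}[\nu,\mu],\Psi_{\sigma_\nu}[\nu',\mu']\big)\le\kappa_\nu R,\qquad
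d_2\big(\Phi_{\sigma_\mu}[\nu,\mu],\Phi_{\sigma_\mu}[\nu',\mu']\big)\le\kappa_\mu R.
\end{equation}
For choice (b), take $d_1=d_2=\W_1$ instead. The differences of the flat derivatives then have the constant moduli $2LR$ and $2\bar LR$. So \eqref{eq:gamecontr} follows from Lemma \ref{lem:tilt} and the proof of Theorem \ref{thm:W1}.

In both cases, consider the distance
\[
\mathbf d\big((\nu,\mu),(\nu',\mu')\big)=\max\big\{d_1(\nu,\nu')/\kappa_\nu,\ d_2(\mu,\mu')/\kappa_\mu\big\}.
\]
Since $R\le\kappa\,\mathbf d$, the map $\Theta=(\Psi_{\sigma_\nu},\Phi_{\sigma_\mu})$ contracts $\mathbf d$ by the factor $\kappa$. The second part of Lemma \ref{lem:tilt} also provides a constant $B$ such that
\begin{equation}\label{eq:smooth}
\widetilde\W_1\big(\Theta[\nu,\mu],\Theta[\nu',\mu']\big)\le B\,\mathbf d\big((\nu,\mu),(\nu',\mu')\big).
\end{equation}

\emph{Step 2: The equilibrium.} By \eqref{eq:smooth}, the $\widetilde\W_1$-distances between consecutive iterates of $\Theta$ decay geometrically. The iterates therefore converge, by completeness of $(\Pone,\W_1)$. Convergence in $\widetilde\W_1$ implies convergence in $\mathbf d$, so the limit $(\nu^*,\mu^*)$ is a fixed point of $\Theta$, and it is the only one. By Lemma \ref{lem:exist}, every MNE is a fixed point.

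Conversely, $F(\cdot,\mu^*)$ belongs to $\mathcal F(C,L)$, and $\nu^*$ is a fixed point of its Best Response operator. As $\kappa_\nu<1$, Proposition \ref{prop:red} shows that $\nu^*$ minimizes $F(\cdot,\mu^*)+\sigma_\nu\KL(\cdot|\xi)$. The same argument applies to $-F(\nu^*,\cdot)$. Thus $(\nu^*,\mu^*)$ is the unique MNE.

\emph{Step 3: The flow.} Let $D(t)=\mathbf d((\nu_t,\mu_t),(\nu^*,\mu^*))$. Writing \eqref{eq:duhamel} for each player and using \eqref{eq:gamecontr}, we see that $D$ satisfies the hypothesis of Lemma \ref{lem:gronwall}. Hence $D(t)\le e^{-\beta t}D(0)$ with $\beta=(1-\kappa)\min\{\alpha_\nu,\alpha_\mu\}$. For $\alpha\in\{\alpha_\nu,\alpha_\mu\}$ we have $\int_0^t\alpha e^{-\alpha(t-s)}e^{-\beta s}\dd s\le e^{-\beta t}/\kappa$. So \eqref{eq:duhamel} and \eqref{eq:smooth} give the stated estimate with
\[
K=\widetilde\W_1\big((\nu_0,\mu_0),(\nu^*,\mu^*)\big)+2BD(0)/\kappa .
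\]

\emph{Step 4: The converse.} If $\sigma_\nu<\Sigma_\nu/12$, take $F(\nu,\mu)=F_0(\nu)$, with $F_0$ given by Theorem \ref{thm:main}(ii). The flow decouples, and it converges to $(\bar\nu,\rho)$ whenever $\nu_0$ is close to $\bar\nu$. This pair is not an MNE. If $\sigma_\mu<\Sigma_\mu/12$, take $F(\nu,\mu)=-F_0(\mu)$, with $F_0$ constructed for $(\rho,\bar C,\bar L,\sigma_\mu)$.
\end{proof}

\section{Auxiliary results for the Best Response flow}\label{app:C}

The facts in this appendix are standard. By a solution of \eqref{eq:flow} we mean a $\W_1$-continuous curve satisfying \eqref{eq:duhamel}. Estimate \eqref{eq:contr} with $\omega\equiv1$, whose proof does not involve the flow, shows that $\Psi_\sigma$ has a finite $\W_1$-Lipschitz constant $k$. The $n$-th iterate of the Picard map of \eqref{eq:duhamel} on $C([0,T];\Pone)$ then has Lipschitz constant at most $(\alpha kT)^n/n!$. So there is a unique global solution for every $\nu_0$, as in \cite{CRW,LM}. The same argument applies to \eqref{eq:gameflow}.

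\begin{lemma}[Minimizers]\label{lem:exist}
Under Assumptions \ref{ass:F} and \ref{ass:xi}, the functional $F^\sigma$ has a minimizer for every $\sigma>0$. Every minimizer is a fixed point of $\Psi_\sigma$.
\end{lemma}

\begin{proof}
Since $g_\nu/L\in\mathcal L_{2C/L}$, we have $|F(\nu)-F(\nu')|\le L\W^{(2C/L)}(\nu,\nu')$. Thus $F$ is bounded and weakly continuous on $\Pone$. The functional $\KL(\cdot|\xi)$ is weakly lower semicontinuous and has weakly compact sublevel sets. These sets lie in $\Pone$, because $c\int|x|\,\dd\nu\le\KL(\nu|\xi)+\log\int e^{c|x|}\dd\xi$. Hence a minimizer exists.

Let $\nu$ be a minimizer and $m=\Psi_\sigma[\nu]$. By convexity of the relative entropy,
\begin{align*}
0&\le\liminf_{\varepsilon\downarrow0}\frac{F^\sigma((1-\varepsilon)\nu+\varepsilon m)-F^\sigma(\nu)}\varepsilon\\
&\le\int g_\nu\,\dd(m-\nu)+\sigma\KL(m|\xi)-\sigma\KL(\nu|\xi)=-\sigma\KL(\nu|m).
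\end{align*}
So $\nu=m$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:gronwall}
Let $\kappa\in(0,1)$ and $\alpha_1,\alpha_2>0$. Let $D\ge0$ be measurable and locally bounded on $[0,\infty)$, and suppose that
\[
D(t)\le\max_{i=1,2}\Big\{e^{-\alpha_it}D(0)+\kappa\int_0^t\alpha_ie^{-\alpha_i(t-s)}D(s)\,\dd s\Big\}\qquad\text{for all }t\ge0.
\]
Then $D(t)\le e^{-(1-\kappa)\min\{\alpha_1,\alpha_2\}t}D(0)$.
\end{lemma}

\begin{proof}
Fix $T>0$ and $0<\beta<(1-\kappa)\min_i\alpha_i$, so that $q:=\max_i\kappa\alpha_i/(\alpha_i-\beta)<1$. Let $N=\sup_{t\le T}e^{\beta t}D(t)<\infty$. For $t\le T$,
\[
e^{\beta t}D(t)\le\max_i\Big\{e^{-(\alpha_i-\beta)t}D(0)+\big(1-e^{-(\alpha_i-\beta)t}\big)qN\Big\}\le\max\{D(0),qN\}.
\]
Hence $N\le D(0)$. Now let $T\to\infty$ and $\beta\uparrow(1-\kappa)\min_i\alpha_i$.
\end{proof}

\end{document}
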